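\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\bf Nearly optimal tests for Sobolev partially linear regression models with arbitrary fixed designs}
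\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-0.6in}

\begin{abstract}
We study significance tests for the linear component of a partially linear model. We condition on the design, which may have any factor structure and any dependence on the nonparametric covariate. The error variance is known, and the nonparametric component lies in a Sobolev ball or another ball of a Hilbert seminorm. For every design and every class of alternatives, we characterize the minimax detection radius under Gaussian errors up to a factor $C_\delta n^\delta$, for each $\delta>0$. Up to this factor, a maximum of centered quadratic forms in the response is as powerful as any test, and not knowing the nonparametric component under the null costs nothing. The second conclusion fails by a power of $n$ for H\"older balls. The main tool is an inequality that controls the higher Hermite coefficients of a convex function through those of degree two. We do not claim that the optimal quadratic forms can be computed efficiently.
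\end{abstract}

\section{Introduction}

In genomic studies, a response is often related to thousands of strongly correlated measurements and to a few clinical variables whose effects are nonlinear. The first question is whether the measurements matter at all. Motivated by a study of birth weight, \citet{Shi25} posed this question in the factor-adjusted partially linear model (FAPLM)
\begin{equation}\label{faplm}
Y=u^\top\beta+f^\top\varphi+g(Z)+\varepsilon,\qquad x=Bf+u,\qquad \varphi=B^\top\beta,
\end{equation}
where $x\in\R^p$ and $Z$ are observed, $f$ is a vector of latent factors, and $g$ is an unknown smooth function. They test $\beta=0$ with the maximum of $p$ debiased coefficients. Their power guarantee requires pervasive factors, a sparse precision matrix, smooth conditional means $\E(u\mid Z)$ and a very sparse $\beta$. Other tests for high-dimensional regression use sums of squares, or combine a sum with a maximum \citep{BHL03,Shi23,ZY26}.

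Two questions lie behind this work. First, when the covariates are correlated in an arbitrary way, can some other kind of statistic be much more powerful than maxima and sums of squares? Second, how much power is lost because the test must hold its level for every $g$?

Sharp detection rates in regression are known for independent or weakly correlated covariates \citep{ITV10,ACP11}, and in sequence models for particular covariance structures \citep{KG21,CMS22}. For general sets of Gaussian means, \citet{ABDL10} and \citet{APV26} give lower bounds and conditions under which these are sharp. A recent preprint compares the best Hellinger affinity with the smallest second moment of a mixture likelihood ratio \citep[Theorem 2]{Blocks27}. These results on general sets concern a simple null hypothesis, and they do not show that quadratic statistics suffice. Composite nulls have been treated for particular alternatives \citep{CD13,Car15}, and they can be much harder than simple nulls \citep{VV11}. For a union of $M$ convex alternatives, linear statistics are optimal up to a factor $\sqrt{\log M}$ \citep{GJN15}. For Euclidean alternatives whose sparsity is a power of $n$, this factor is itself a power of $n$.

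We answer both questions up to a factor $C_\delta n^\delta$, for every $\delta>0$. We condition on the design and assume a known error variance. The contributions are as follows.
\begin{itemize}
\item We prove that maxima of quadratic forms are nearly optimal for every Gaussian signal detection problem. If any test can detect a set of means in $\R^n$, then a Bonferroni-calibrated maximum of quadratic forms detects the same set multiplied by $C_\delta n^\delta$ (Theorem \ref{thm:structure}). To our knowledge, this is new even without a nuisance function.
\item When $g$ lies in a ball of a Hilbert seminorm, we give a geometric formula for the Gaussian minimax detection radius, within the same factor, for every design and every class of alternatives (Theorem \ref{thm:main}). It follows that, within this factor, the problem is no harder than the one in which $g$ is known under the null.
\item We show that the Hilbert structure matters. For a H\"older ball of order $r\ge1$, there are designs and sparse alternatives for which the unknown $g$ multiplies the detection radius by at least $cn^{1/(24r+8)}$ (Proposition \ref{prop:holder}).
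\end{itemize}

Section \ref{sec:method} reformulates the model, and Section \ref{sec:inference} constructs the test. Section \ref{sec:theory} states the results, and Section \ref{sec:conclusion} discusses what remains open. All proofs are in the Supplementary Material, which follows the main text.

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and $[j]=\{1,\ldots,j\}$. For a matrix, $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_{(q)}$ are the Frobenius, operator and Schatten-$q$ norms. For matrices and tensors, $\ip{\cdot}{\cdot}$ is the Frobenius inner product. The positive semidefinite order is $\preceq$, and $M_+$ is the positive part of a symmetric matrix. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$, and $\mathrm I(\cdot\,;\cdot)$ is mutual information. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $p$, the design or the alternatives. Throughout, $n\ge2$.

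\section{Methodology}\label{sec:method}

\subsection{Reformulation of FAPLM}

In \eqref{faplm} we have $u^\top\beta+f^\top\varphi=x^\top\beta$. Conditionally on the observed covariates, a sample of size $n$ therefore satisfies
\begin{equation}\label{model}
Y=X\beta+g+\varepsilon\in\R^n,\qquad g\in\cK=\{(g(Z_1),\ldots,g(Z_n))^\top:g\in\cG\},
\end{equation}
where $\cG$ is the class of nuisance functions. We use the same letter for a function and its vector of values. Nothing is assumed about $X\in\R^{n\times p}$ or the points $Z_i$. In particular, the factors may have any number and strength, and they are never estimated. We rescale so that the known error variance is one.

\subsection{Detection radii}

Let $\cB\subset\R^p$ be any nonempty set, and put $\cB(\rho)=\{t\beta:\beta\in\cB,\ t\ge\rho\}$. For example, $\cB$ may consist of the $s$-sparse vectors of unit length in any chosen norm. For $\varepsilon\sim N(0,I_n)$, define
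\begin{align*}
R_*(\rho)&=\inf_\phi\Big\{\sup_{g\in\cK}\E_{0,g}\phi+\sup_{\beta\in\cB(\rho),\,g\in\cK}\E_{\beta,g}(1-\phi)\Big\},\\
R_0(\rho)&=\inf_\phi\Big\{\E_{0,0}\phi+\sup_{\beta\in\cB(\rho),\,g\in\cK}\E_{\beta,g}(1-\phi)\Big\},
\end{align*}
where $\phi$ ranges over all tests. The minimax detection radius is $\rho_*=\inf\{\rho>0:R_*(\rho)\le1/2\}$. The oracle radius $\rho_0$ is defined in the same way from $R_0$. The oracle is told that $g=0$ if the null holds. Under the alternative, $g$ remains unknown and may cancel part of the signal.

\subsection{Admissible families of quadratic forms}

For $Q\succeq0$, let
\[
k(Q)=\min\{\|Q\|_\F^{-2},\ \|Q\|_\op^{-1}\},\qquad k(0)=\infty .
\]
This is the exponent in the tail bound for a deviation of $\varepsilon^\top Q\varepsilon$ of constant size.

\begin{definition}
A countable family $\cQ$ of positive semidefinite $n\times n$ matrices is admissible if $\sum_{Q\in\cQ}e^{-k(Q)}\le1/(8n)$. A matrix $Q$ is tolerant if $g^\top Qg\le1$ for all $g\in\cK$, and a family is tolerant if all its members are.
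\end{definition}

Members of an admissible family have $k(Q)\ge1$. A family defines the seminorm $\|\theta\|_\cQ=\sup_{Q\in\cQ}(\theta^\top Q\theta)^{1/2}$. Our geometric measure of detectability is
\begin{equation}\label{omega}
\omega=\sup\Big\{\inf_{\beta\in\cB}\|X\beta\|_\cQ:\ \cQ\text{ is admissible and tolerant}\Big\}.
\end{equation}
Since $k(Q/\lambda)\ge\lambda k(Q)$ for $\lambda\ge1$, families can be normalized cheaply. If every member has $k(Q)\ge1$, then for $M\ge1$,
\begin{equation}\label{rescale}
\sum_{Q\in\cQ}e^{-k(Q)}\le M\quad\Longrightarrow\quad\frac{\cQ}{1+\log(8nM)}\ \text{ is admissible}.
\end{equation}

\section{Inference}\label{sec:inference}

\subsection{Maximum of quadratic forms test}

Given an admissible and tolerant family $\cQ$, define
\begin{equation}\label{test}
T_\cQ=\sup_{Q\in\cQ}\{Y^\top QY-\tr(Q)\},\qquad\phi_\cQ=\mathbb I(T_\cQ>2+C_0b^2).
\end{equation}
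Here $b$ bounds the sub-Gaussian norms of the errors, and $C_0$ is an absolute constant. Matrices of rank one give max-type tests, and a single matrix gives a sum-type test. Multiples of projections give multiple chi-square tests in the spirit of \citet{BHL03}.

\subsection{Ridge correction}

A family designed for $g=0$ need not be tolerant. When $\cK$ is a Euclidean ball of radius $R$, profiling out the nuisance gives
\begin{equation}\label{ridge}
\min_v\Big\{(\theta-v)^\top Q(\theta-v)+\frac{\|v\|^2}{R^2}\Big\}=\theta^\top\Phi(Q)\theta,\qquad\Phi(Q)=Q(I+R^2Q)^{-1}.
\end{equation}
The matrix $\Phi(Q)$ is tolerant. It is not enough to apply $\Phi$ to each member of a family, because the nuisance may be able to cancel each form separately without being able to cancel them all. We therefore apply $\Phi$ to sparse combinations of the members and take increments between successive levels of sparsity. A general ellipsoid is handled by grouping its axes into dyadic shells. Appendix \ref{app:ridge} gives the construction.

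\section{Theoretical results}\label{sec:theory}

We use two assumptions.

\begin{assumption}\label{as:K}
The set $\cK$ is an ellipsoid. That is, $\{v:\|v\|_\cK<1\}\subset\cK\subset\{v:\|v\|_\cK\le1\}$, where $\|v\|_\cK^2=\sum_i\ip{v}{e_i}^2/\alpha_i^2$ for an orthonormal basis $(e_i)$ and semi-axes $\alpha_i\in[0,\infty]$, with $0/0=0$.
\end{assumption}

\begin{assumption}\label{as:eps}
The errors are independent, with mean zero, variance one and $\|\varepsilon_i\|_{\psi_2}\le b$, where $b\ge1$.
\end{assumption}

Assumption \ref{as:K} holds whenever $\cG$ is a ball of a Hilbert seminorm, because a quotient of a Hilbert seminorm is again one. Examples are the Sobolev class $\{g:\int(g^{(r)})^2\le L^2\}$ and balls in reproducing kernel Hilbert spaces, for $Z$ of any dimension. The assumption is preserved when a linear subspace is added to $\cK$. Thus the estimated factors may also be included as unrestricted nuisance regressors.

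\subsection{Minimax detection radius}

We first record the size and power of the test.

\begin{proposition}\label{prop:test}
Let $\cQ$ be admissible and tolerant.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:eps}, uniformly over $g\in\cK$, the test $\phi_\cQ$ has size at most $1/(2n)$. Its type II error is at most $1/(2n)$ whenever $\|X\beta\|_\cQ\ge Cb$, where $C$ is an absolute constant.
\item[(ii)] Suppose that the sub-Gaussian condition is replaced by $\E|\varepsilon_i|^q\le M$ for some $q\ge4$. Then (i) holds with $b=C_Mn^{2/q}$, after adding $M/n$ to both error bounds.
\end{itemize}
\end{proposition}

Our main result says that no test does substantially better.

\begin{theorem}\label{thm:main}
For every $\delta>0$ there is $c_\delta>0$, depending only on $\delta$, with the following property. Under Assumption \ref{as:K}, for every $n$, $p$, $X$ and $\cB$,
\[
\frac{c_\delta n^{-\delta}}{\omega}\ \le\ \rho_0\ \le\ \rho_*\ \le\ \frac{C}{\omega},
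\]
where $C$ is an absolute constant. If $\omega>0$, the upper bound is attained by a test of the form \eqref{test}, whose two errors sum to at most $1/n$.
\end{theorem}

\begin{remark}
Along any sequence of problems, the minimax radius, the oracle radius and the radius of the best test \eqref{test} thus agree up to a factor $n^{o(1)}$. By Proposition \ref{prop:test}, the test achieves the Gaussian radius within $C_\delta n^\delta$ also for sub-Gaussian errors, and for a fixed error law with all moments finite, such as a standardized lognormal law. The constant then depends on that law. The theorem does not resolve logarithmic factors, such as the $\sqrt{\log p}$ in \citet{Shi25} when $p$ is polynomial in $n$.
\end{remark}

The theorem also gives lower bounds against all tests without any likelihood calculation.

\begin{corollary}\label{cor:prior}
Let Assumption \ref{as:K} hold and let $\rho>0$. Suppose that a probability measure $\pi$ on $\cB$ satisfies $\pi(\rho^2\beta^\top X^\top QX\beta>1)\le e^{-k(Q)}$ for every tolerant $Q\succeq0$ with $k(Q)\ge1$. Then $\rho_*\ge\rho_0\ge c_\delta n^{-\delta}\rho$.
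\end{corollary}

\subsection{Sufficiency of quadratic forms}

Theorem \ref{thm:main} rests on two results. The first replaces an arbitrary test by a family of quadratic forms. The second makes that family tolerant.

\begin{theorem}\label{thm:structure}
Let $Y\sim N(\theta,I_n)$, and let $A\subset\R^n$ be a nonempty set with
\[
\inf_\phi\Big\{\E_0\phi+\sup_{\theta\in A}\E_\theta(1-\phi)\Big\}\le\frac12 .
\]
For every $\delta>0$ there is a finite admissible family $\cQ$ such that $\|\theta\|_\cQ\ge c_\delta n^{-\delta}$ for all $\theta\in A$.
\end{theorem}

\begin{proposition}\label{prop:ridge}
Under Assumption \ref{as:K}, for every finite admissible family $\cQ$ there is an admissible and tolerant family $\cQ'$ such that
\[
\inf_{v\in\R^n}\{\|\theta-v\|_\cQ+\|v\|_\cK\}\le C\log^2(en)\,\|\theta\|_{\cQ'}\qquad\text{for all }\theta\in\R^n.
\]
\end{proposition}

To prove Theorem \ref{thm:structure}, one must rule out alternatives that are visible to cubic or quartic statistics, say, and invisible to every admissible family. The logarithm of a mixture likelihood ratio is a convex function of the data. The next theorem shows that convexity ties the higher degrees to degree two.

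\begin{theorem}\label{thm:convex}
Let $\Psi:\R^n\to\R$ be smooth and convex, with bounded derivatives of every positive order, and let $G\sim N(0,I_n)$. For every integer $j\ge3$ and every $\delta>0$,
\[
\|\E\nabla^j\Psi(G)\|_\F^2\ \le\ C_{j,\delta}\,n^\delta\,\|\E\nabla^2\Psi(G)\|_\F\,\{\E\|\nabla\Psi(G)\|^2\}^{1/2}.
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm:convex} is in the spirit of the inequalities of \citet{Tal96} and \citet{BKS99} for monotone Boolean functions. The analogy between monotonicity and convexity, with degree two in place of degree one, is developed by \citet{DNS22}. Positivity of the Hessian alone does not give the theorem. The matrix field $GG^\top$ is positive semidefinite, and its mean has norm $\sqrt n$, while its fluctuation has norm of order $n$. Our proof also uses the symmetry of $\nabla^j\Psi$, which lets us choose the two indices to which positivity is applied.
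\end{remark}

\subsection{H\"older classes}

\citet{Shi25} assume that $g$ is H\"older smooth. Write $r=m+\nu$, with $m$ an integer and $\nu\in(0,1]$. Let $\mathcal H_r$ be the class of functions on $[0,1]$ with $|g^{(m)}(z)-g^{(m)}(z')|\le|z-z'|^\nu$. Our test remains valid on any H\"older class contained in $\cG$. However, the comparison with the oracle fails for the H\"older class itself.

\begin{proposition}\label{prop:holder}
Let $r\ge1$ and $\cG=\mathcal H_r$. For infinitely many $n$, there are a design with orthonormal columns and a class $\cB$ of vectors with at most $2p^{5/6}$ nonzero entries such that $\rho_0\le C_rp^{-1/6}$ and $\rho_*\ge c_rp^{-1/12}$, where $p^{1/12}\asymp n^{1/(24r+8)}$.
\end{proposition}

\section{Conclusions and discussions}\label{sec:conclusion}

For fixed designs, known variance and ellipsoidal nuisance classes, the quantity \eqref{omega} determines the Gaussian minimax detection radius up to $C_\delta n^\delta$. At this precision, designing a significance test amounts to choosing a family of quadratic forms, however the covariates are correlated.

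Several problems remain. We do not know whether $n^\delta$ can be replaced by a power of $\log n$, or whether $\rho_*/\rho_0$ is bounded by a constant. The family that we construct may be exponentially large or countably infinite, and we give no efficient algorithm for finding it. Unknown variance is not covered. Finally, Proposition \ref{prop:holder} shows that H\"older classes need a different theory.

\appendix
\section*{Supplementary Material}

\section{A lemma on tensors}

Let $T\in E_1\otimes\cdots\otimes E_j$, where the $E_c$ are Euclidean spaces. We call the indices $c\in[j]$ legs. For $S\subset[j]$, the flattening $T_{[S]}$ is the matrix whose rows are indexed by the legs in $S$ and whose columns are indexed by the others. The set $S$ separates two legs if it contains exactly one of them. For legs $a\ne b$, let $T_{ab}(G)$ be the random matrix, with rows on leg $a$ and columns on leg $b$, obtained by contracting each other leg $c$ with an independent standard Gaussian vector $G_c$. Note that $\E\|T_{ab}(G)\|_\F^2=\|T\|_\F^2$.

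The noncommutative Khintchine inequality \citep{LP86}, in its Gaussian form, states that for $2\le q<\infty$, matrices $A_i$ and independent standard normal $\gamma_i$,
\[
\Big(\E\Big\|\sum_i\gamma_iA_i\Big\|_{(q)}^q\Big)^{1/q}\le C_q\max\Big\{\Big\|\Big(\sum_iA_iA_i^\top\Big)^{1/2}\Big\|_{(q)},\ \Big\|\Big(\sum_iA_i^\top A_i\Big)^{1/2}\Big\|_{(q)}\Big\}.
\]
The two terms are the Schatten norms obtained by attaching the index $i$ to the columns or to the rows. Applying the inequality to one leg at a time, as in \citet{HP93}, gives
\begin{equation}\label{nck}
\E\|T_{ab}(G)\|_{(q)}^q\le C_{j,q}\max_{S\text{ separating }a,b}\|T_{[S]}\|_{(q)}^q .
\end{equation}
We also use the following consequence of $\sum_{h\le N}1/h\le1+\log N$. If a matrix $M$ has at most $N$ singular values $\sigma_1\ge\sigma_2\ge\cdots$, then
\begin{equation}\label{harmonic}
h\sigma_h^q\ge\|M\|_{(q)}^q/(1+\log N)\quad\text{for some }h .
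\end{equation}

Every weighted graph has two vertices $a,b$ such that $\{b\}$ is a minimum cut between them \citep{GH61,Que98}. The next lemma is an analogue for tensors. Its proof imitates the contraction argument of Gomory and Hu.

\begin{lemma}\label{lem:tensor}
Let $j\ge2$, $\delta>0$ and $N\ge\prod_c\dim E_c$. For every nonzero tensor $T$ and every leg $z$, there are distinct legs $a,b$ with $b\ne z$, an orthogonal projection $P$ on $E_b$ of rank $h\ge1$, and a tensor $U$ such that
\begin{itemize}
\item[(i)] applying $P$ to leg $b$ leaves $U$ unchanged;
\item[(ii)] $\|U_{[S]}\|_\op\le h^{-1/2}$ for every $S$ separating $a$ and $b$;
\item[(iii)] $\ip TU\ge c_{j,\delta}N^{-\delta}\|T\|_\F$.
\end{itemize}
\end{lemma}

\begin{proof}
Normalize $\|T\|_\F=1$ and put $\ell=1+\log N$. For $j=2$, take $a=z$ and write the singular value decomposition $T=\sum_i\sigma_iu_i\otimes v_i$. Choose $h$ by \eqref{harmonic} with $q=2$. Then $U=h^{-1/2}\sum_{i\le h}u_i\otimes v_i$ has $\ip TU\ge\ell^{-1/2}$, and (i) and (ii) are clear. Now let $j\ge3$, and assume the lemma for all smaller orders.

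\emph{Step 1: choice of a cut.} Fix $q>2$ with $1/2-1/q\le\delta/4$, and two legs $s,t$ different from $z$. Among the sets separating $s$ and $t$, choose $S$ to maximize $\nu=\|T_{[S]}\|_{(q)}$. After taking a complement and exchanging $s$ and $t$ if necessary, we have $s\in S$ and $t,z\notin S$. Also $\nu\ge N^{1/q-1/2}\ge N^{-\delta/4}$.

By \eqref{harmonic}, the singular values of $T_{[S]}$ satisfy $d\sigma_d^q\ge\nu^q/\ell$ for some $d$. Let $E_\star\subset\bigotimes_{c\in S}E_c$ be spanned by the first $d$ left singular vectors $u_1,\ldots,u_d$. Let $T^0$ be the projection of $T$ onto $E_\star\otimes\bigotimes_{c\notin S}E_c$, and regard $\star$ as a single leg. Its norm $\tau=\|T^0\|_\F$ is at least $\sqrt d\,\sigma_d$. Hence
\begin{equation}\label{tau}
\nu^q\le\ell\,\tau^qd^{1-q/2},\qquad\tau\ge N^{-\delta/4}\ell^{-1/q}.
\end{equation}

\emph{Step 2: a contraction across the cut.} Each flattening of $T^0$ that separates $\star$ from $t$ is a compression of a flattening of $T$ that separates $s$ from $t$. Its Schatten-$q$ norm is therefore at most $\nu$. For $M=T^0_{t\star}(G)$, inequality \eqref{nck} gives $\E\|M\|_{(q)}^q\le C\nu^q$. H\"older's inequality, applied to the singular values, gives
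\[
\tau^{2(q-1)}=(\E\|M\|_\F^2)^{q-1}\le(\E\|M\|_{(1)})^{q-2}\,\E\|M\|_{(q)}^q .
\]
With \eqref{tau}, this yields $\E\|M\|_{(1)}\ge\tau\sqrt d\,(C\ell)^{-1/(q-2)}$.

Let $O$ be the partial isometry in the polar decomposition of $M$. Define a tensor $V$, with the same legs as $T^0$, by
\[
\ip VW=\E\ip{O}{W_{t\star}(G)}\quad\text{for all }W .
\]
Then $\ip V{T^0}=\E\|M\|_{(1)}$. Suppose that $W=x\otimes y$ is a product across a partition of the legs separating $t$ from $\star$. Then $W_{t\star}(G)=x(G)y(G)^\top$, where $\E\|x(G)\|^2=\|x\|_\F^2$ and $\E\|y(G)\|^2=\|y\|_\F^2$. Since $\|O\|_\op\le1$, we get $|\ip VW|\le\|x\|_\F\|y\|_\F$. Thus every flattening of $V$ separating $t$ from $\star$ has operator norm at most one.

\emph{Step 3: induction.} Contract $T$ with $V$ over all legs outside $S$. The result $T'$ has the legs $S\cup\{\star\}$. Its order is between $2$ and $j-1$, because $t,z\notin S$. The product of its dimensions is at most $N$, because $d\le\prod_{c\notin S}\dim E_c$. Pairing $T'$ with the unit tensor $d^{-1/2}\sum_{i\le d}u_i\otimes u_i$ shows that
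\[
\|T'\|_\F\ge d^{-1/2}\ip V{T^0}\ge cN^{-\delta/2}.
\]
Apply the induction hypothesis to $T'$, with exponent $\delta/2$ and with $\star$ in the role of $z$. We obtain $a'$, $b\in S$, $P$, $h$ and $U'$. Let $U$ be the contraction of $U'$ with $V$ over the leg $\star$. Put $a=a'$ if $a'\in S$, and $a=t$ if $a'=\star$. Then $b\ne z$ and (i) holds. Since $\ip TU=\ip{T'}{U'}$, so does (iii).

For (ii), let $D\subset[j]$ separate $a$ and $b$. By taking a complement, assume $t\in D$. Up to the ordering of the tensor factors,
\[
U_{[D]}=\big(V_{[D\setminus S]}\otimes\mathrm{id}_{D\cap S}\big)\big(U'_{[(D\cap S)\cup\{\star\}]}\otimes\mathrm{id}_{[j]\setminus(D\cup S)}\big).
\]
The set $D\setminus S$ separates $t$ from $\star$, so the first factor has norm at most one. The set $(D\cap S)\cup\{\star\}$ separates $a'$ from $b$, so the second has norm at most $h^{-1/2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:convex}}

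For a smooth vector-valued or matrix-valued function $F$ with bounded derivatives, the Hermite component of $F(G)$ of degree $l$ has squared $L^2$ norm $\|\E\nabla^lF(G)\|_\F^2/l!$. Put $w_l=\|\E\nabla^l\Psi(G)\|_\F$. Then
\begin{equation}\label{parseval}
\E\|\nabla\Psi(G)\|^2=\sum_{l\ge0}w_{l+1}^2/l! .
\end{equation}

We may assume that $T=\E\nabla^j\Psi(G)$ is nonzero. Apply Lemma \ref{lem:tensor} with $N=n^j$ and exponent $\delta/(2j)$, so that $w_j^2\le Cn^\delta\ip TU^2$. Let $M=U_{ab}(G)$ be built from the vectors $G_c$, $c\ne a,b$. Set
\[
H=\nabla^2\Psi\Big((j-2)^{-1/2}\sum_{c\ne a,b}G_c\Big)\succeq0 .
\]
Integrate by parts once in each $G_c$. As $T$ is symmetric, this gives $\ip TU=(j-2)^{(j-2)/2}\,\E\ip HM$. Since $M=MP$, we have $\ip HM=\ip{H^{1/2}P}{H^{1/2}M}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
(\E\ip HM)^2\le\tr(P\,\E H)\ \E\ip H{MM^\top}\le\sqrt h\,w_2\ \E\ip H{MM^\top}.
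\end{equation}

The matrix $U_{[\{b\}]}$ has rank at most $h$ and norm at most $h^{-1/2}$, so $\|U\|_\F\le1$. By \eqref{nck} with $q=4$,
\[
\E\|MM^\top\|_\F^2=\E\|M\|_{(4)}^4\le C\max_{S\text{ separating }a,b}\|U_{[S]}\|_\op^2\,\|U\|_\F^2\le C/h .
\]
The entries of $MM^\top$ are polynomials of degree at most $2j-4$ in the $G_c$. The projection of $H$ onto such polynomials has squared norm $\sum_{l\le2j-4}w_{l+2}^2/l!$, which is at most $2j\,\E\|\nabla\Psi(G)\|^2$ by \eqref{parseval}. Hence
\[
\E\ip H{MM^\top}\le Ch^{-1/2}\{\E\|\nabla\Psi(G)\|^2\}^{1/2}.
\]
The rank $h$ cancels in \eqref{cs}, and the theorem follows. \qed

\section{Proof of Theorem \ref{thm:structure}}

We first show that every detectable prior is exposed by a single quadratic form.

\begin{lemma}\label{lem:prior}
Let $\pi$ be a finitely supported probability measure on $\{\theta\in\R^n:\|\theta\|^2\le n\}$. Suppose that the total variation distance between $\pi*N(0,I_n)$ and $N(0,I_n)$ is at least $1/2$. For every $\delta>0$ there is a nonzero $Q\succeq0$ with $k(Q)\ge1$ and
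\[
\pi(\theta^\top Q\theta\ge c_\delta n^{-\delta})\ge e^{-k(Q)} .
\]
\end{lemma}

\begin{proof}
Fix an integer $j\ge\max(2,5/\delta)$. Constants may depend on $j$.

\emph{Step 1: choice of a signal strength.} Let $\theta\sim\pi$ be independent of $G\sim N(0,I_n)$, and put $F(t)=\E\|\E(\theta\mid\sqrt t\,\theta+G)\|^2$. The function $F$ is nondecreasing and at most $n$. By the Gaussian logarithmic Sobolev inequality, the Kullback--Leibler divergence of $\pi*N(0,I_n)$ from $N(0,I_n)$ is at most $F(1)/2$. By Pinsker's inequality it is at least $1/2$. Thus $F(1)\ge1$.

Let $\lambda=2n^{1/j^2}$. There is $t\in\{1,\lambda,\ldots,\lambda^{j-1}\}$ with
\begin{equation}\label{regular}
F(\lambda t)\le\lambda^jF(t),
\end{equation}
since otherwise $F(\lambda^j)>\lambda^{j^2}>n$. Note that $t\le\lambda^j=2^jn^{1/j}$. Define
\[
\xi=\sqrt t\,\theta,\qquad Y=\xi+G,\qquad\Psi(y)=\log\E\exp\{\ip\xi y-\|\xi\|^2/2\}.
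\]
Then $m=\nabla\Psi$ is the posterior mean of $\xi$, and $\nabla^2\Psi$ is its posterior covariance. So $\Psi$ is convex, and its derivatives are bounded because $\pi$ has finite support. Put $\kappa=\E\|m(Y)\|^2=tF(t)\ge1$.

\emph{Step 2: the first two derivatives carry substantial weight.} Let $w_l=w_l(\xi)=\|\E\{\nabla^l\Psi(Y)\mid\xi\}\|_\F$. By \eqref{parseval}, $\kappa=\sum_{l\ge0}\E w_{l+1}^2/l!$. Write $G=\lambda^{-1/2}G'+(1-\lambda^{-1})^{1/2}G''$ with independent standard Gaussian vectors, and let $Y'=\xi+\lambda^{-1/2}G'$. The average $\tilde m$ of $m(Y)$ over $G''$ is a function of $Y'$ alone. Therefore, by \eqref{regular},
\[
\kappa=\E\ip{m(Y)}\xi=\E\ip{\tilde m}{\E(\xi\mid Y')}\le(\E\|\tilde m\|^2)^{1/2}(\lambda^j\kappa)^{1/2}.
\]
Given $\xi$, averaging over $G''$ multiplies the Hermite component of degree $l$ by $\lambda^{-l/2}$. Hence
\[
\lambda^{-j}\kappa\le\E\|\tilde m\|^2=\sum_{l\ge0}\lambda^{-l}\,\E w_{l+1}^2/l! .
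\]
The terms with $l>j$ sum to at most $\lambda^{-j}\kappa/2$. So $\sum_{l=1}^{j+1}\E w_l^2\ge c\kappa n^{-1/j}$.

Let $D=\E(w_1^2+w_2^2)\le\kappa$. Apply Theorem \ref{thm:convex} to $\Psi(\xi+\cdot)$ with exponent $1/j$, and then use the Cauchy--Schwarz inequality in $\xi$. This gives $\E w_l^2\le Cn^{1/j}\sqrt{D\kappa}$ for $3\le l\le j+1$. The same bound is trivial for $l=1,2$. We conclude that
\begin{equation}\label{D}
D\ge c\kappa n^{-4/j}.
\end{equation}

\emph{Step 3: a quadratic form that is large on a posterior draw.} Given $Y$, draw $\xi'$ from the posterior of $\xi$, conditionally independently of $\xi$. Then $(\xi',Y)$ has the same law as $(\xi,Y)$. Let $\bar m=\E\{m(Y)\mid\xi\}$ and $\bar H=\E\{\nabla^2\Psi(Y)\mid\xi\}\succeq0$. Bessel's inequality for the Hermite components of degrees zero and one gives
\[
\E(\xi'\xi'^\top\mid\xi)=\bar H+\E\{m(Y)m(Y)^\top\mid\xi\}\succeq\bar H+\bar m\bar m^\top+\bar H^2 .
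\]
Let $W_1$ be obtained from $\bar H$ by replacing each eigenvalue $x$ with $\min(x,1)$. Let $W_2$ be the orthogonal projection onto the span of $\bar m$, and put $W=W(\xi)=(W_1+W_2)/2$. Since $\min(x,1)(x+x^2)\ge x^2$, we have
\begin{equation}\label{W}
0\preceq W\preceq I,\qquad\|W\|_\F^2\le1+w_2^2,\qquad\E\,\xi'^\top W(\xi)\xi'\ge D/2 .
\end{equation}

\emph{Step 4: the posterior draw carries little information.} We use the entropy inequality $\E_\mu\psi\le\mathrm{KL}(\mu\|\nu)+\log\E_\nu e^\psi$. Since $\xi\to Y\to\xi'$ is a Markov chain and $G$ is independent of $\xi$,
\[
\mathrm I(\xi;\xi')=\mathrm I(Y;\xi')-\mathrm I(Y;\xi'\mid\xi)=\mathrm I(Y;\xi)-\mathrm I\{G;(\xi,\xi')\}.
\]
The first term is at most $\E\|\xi\|^2/2$. By the entropy inequality, the second is at least $\E\ip G{\xi'}-\E\|\xi'\|^2/2$. Moreover $\E\ip G{\xi'}=\E\ip Y{\xi'}-\E\ip\xi{\xi'}=\E\|\xi\|^2-\kappa$. Therefore
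\begin{equation}\label{info}
\mathrm I(\xi;\xi')\le\kappa .
\end{equation}

\emph{Step 5: conclusion.} Suppose that, for some $\eta>0$, we have $\pi(\theta^\top Q\theta\ge\eta)\le e^{-k(Q)}$ for every $Q\succeq0$ with $k(Q)\ge1$. Fix a matrix $0\preceq W\preceq I$ and let $x_0=\max(1,\|W\|_\F^2)$. For $x\ge x_0$ we have $k(W/x)\ge x$, so $\pi(\theta^\top W\theta\ge\eta x)\le e^{-x}$. Integrating this tail gives
\[
\E_\pi\exp\{\theta^\top W\theta/(2\eta)\}\le2e^{x_0/2}.
\]
Now apply the entropy inequality to the law of $\xi'$ given $\xi$, and average over $\xi$. By \eqref{W} and \eqref{info},
\[
\frac{D}{4t\eta}\le\frac{\E\,\xi'^\top W(\xi)\xi'}{2t\eta}\le\kappa+\frac{1+\kappa}2+\log2\le3\kappa .
\]
With \eqref{D}, this forces $\eta\ge cn^{-5/j}\ge cn^{-\delta}$. For any smaller $\eta$ the supposition fails, which proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
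We may assume $\delta\le1$. Let $\eta=c_\delta n^{-\delta}\le1$ be as in Lemma \ref{lem:prior}, and let $A_0=\{\theta\in A:\|\theta\|^2\le n\}$. Choose a $(\sqrt\eta/2)$-net $A_1\subset A_0$ of $A_0$ with at most $\exp(C_\delta n^2)$ points. By the hypothesis of the theorem, every prior on $A_1$ satisfies the conditions of Lemma \ref{lem:prior}.

Say that $Q$ covers $\theta$ if $\theta^\top Q\theta\ge\eta$. Apply the lemma repeatedly to the uniform distribution on the points of $A_1$ that are not yet covered. The matrix $Q_i$ found at step $i$ covers at least a fraction $e^{-k(Q_i)}$ of them, so the process ends. At least one point is uncovered before the last step. Hence $\sum_ie^{-k(Q_i)}\le1+C_\delta n^2$.

Add the matrix $I_n/n$, which has $k=n$ and covers $A\setminus A_0$. All the matrices have operator norm at most one. Their seminorm is therefore $1$-Lipschitz, and it is at least $\sqrt\eta/2$ on $A$. By \eqref{rescale}, dividing the family by $C_\delta\log(en)$ makes it admissible. The resulting seminorm is at least $c_\delta n^{-\delta}$ on $A$.
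\end{proof}

\section{Proof of Proposition \ref{prop:ridge}}\label{app:ridge}

We begin with a Euclidean ball. The sampling argument is a Poisson version of Maurey's empirical method \citep{Pis81}.

\begin{lemma}\label{lem:ball}
Let $\cQ=\{Q_i\}$ be a finite family of positive semidefinite forms on a Euclidean space. Suppose that $k(Q_i)\ge k_i$, where $1\le k_i<\infty$ and $\sum_ie^{-k_i}\le1/2$. Let $R=2^J$ for an integer $J\ge0$. There is a countable family $\cQ'$, whose members satisfy $0\preceq Q'\preceq R^{-2}I$ and $k(Q')\ge1$, such that $\sum_{Q'\in\cQ'}e^{-k(Q')}\le2(J+1)$ and
\[
\min_v\{\|\theta-v\|_\cQ^2+\|v\|^2/R^2\}\le16(J+1)\|\theta\|_{\cQ'}^2\quad\text{for all }\theta .
\]
\end{lemma}

\begin{proof}
For a vector $N=(N_i)$ of nonnegative integers, put $|N|=\sum_iN_ik_i$ and $Q_{l,N}=4^{-l}\sum_iN_ik_iQ_i$. For $0\le l\le J$ and each pair $N,N'$, define
\[
\Delta=\{\Phi(Q_{l,N})-\Phi(Q_{l-1,N'})\}_+,\quad x=1+|N|+|N'|,\quad d=1+\sqrt x\,\|\Delta\|_\F+x/R^2,
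\]
with $\Phi$ as in \eqref{ridge}. Let $\cQ'$ consist of all the matrices $\Delta/d$. Since $0\preceq\Phi(Q)\preceq R^{-2}I$, we have $\Delta/d\preceq R^{-2}I$ and $k(\Delta/d)\ge x$. Also $\sum_Ne^{-|N|}=\prod_i(1-e^{-k_i})^{-1}\le2$. Thus $\sum_{Q'}e^{-k(Q')}\le4(J+1)/e$.

Fix $\theta$. By the minimax theorem and \eqref{ridge}, the minimum in the lemma equals $\theta^\top\Phi(\bar Q)\theta$ for some convex combination $\bar Q=\sum_i\mu_iQ_i$. Let $N^{(l)}_i$ be independent Poisson variables with means $4^l\mu_i/k_i$, for $0\le l\le J$, and let $N^{(-1)}=0$. Write $\hat Q_l=Q_{l,N^{(l)}}$. For $l\ge0$, the bounds $\|Q_i\|_\F^2\le1/k_i$ and $Q_i^2\preceq Q_i/k_i$ give
\begin{equation}\label{poisson}
\E|N^{(l)}|=4^l,\quad\E\hat Q_l=\bar Q,\quad\E\|\hat Q_l-\bar Q\|_\F^2\le4^{-l},\quad\E\hat Q_l^2\preceq\bar Q^2+4^{-l}\bar Q .
\end{equation}

For every vector $y$, completing squares in \eqref{ridge} shows that
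\[
\theta^\top\Phi(Q)\theta\ge2\theta^\top Qy-y^\top Qy-R^2\|Qy\|^2 .
\]
Take $Q=\hat Q_J$ and $y=(I+R^2\bar Q)^{-1}\theta/2$. By \eqref{poisson} and $4^J=R^2$,
\begin{equation}\label{half}
\E\,\theta^\top\Phi(\hat Q_J)\theta\ge2\theta^\top\bar Qy-2y^\top\bar Q(I+R^2\bar Q)y=\tfrac12\theta^\top\Phi(\bar Q)\theta .
\end{equation}

Let $\Delta_l$, $x_l$ and $d_l$ correspond to $(l,N^{(l)},N^{(l-1)})$. The identity
\[
\Phi(Q)-\Phi(\tilde Q)=(I+R^2Q)^{-1}(Q-\tilde Q)(I+R^2\tilde Q)^{-1}
\]
shows that $\Phi$ is $1$-Lipschitz in the Frobenius norm. Hence $\E\|\Delta_l\|_\F^2\le5\cdot4^{-l}$, where for $l=0$ we use $\|\bar Q\|_\F\le1$. Also $\E x_l\le3\cdot4^l$. It follows that $\E d_l\le1+\sqrt{15}+3<8$. Telescoping gives
\[
\E\,\theta^\top\Phi(\hat Q_J)\theta\le\sum_{l=0}^J\E\,\theta^\top\Delta_l\theta\le8(J+1)\|\theta\|_{\cQ'}^2 .
\]
Together with \eqref{half}, this proves the lemma.
\end{proof}

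\begin{proof}[Proof of Proposition \ref{prop:ridge}]
We may discard the zero members of $\cQ$. Let $J=\lceil\log_2\sqrt n\rceil$. Let $P_0$, $P_l$ for $1\le l\le J$, and $P_\infty$ project onto the axes with $\alpha_i\le1$, with $2^{l-1}<\alpha_i\le2^l$, and with $\alpha_i>2^J$, respectively. Let $\cQ''$ be the union of the following families.
\begin{itemize}
\item The matrices $P_0QP_0$ for $Q\in\cQ$.
\item For each $1\le l\le J$, the family given by Lemma \ref{lem:ball} on the range of $P_l$, extended by zero. We apply the lemma with $R=2^l$, the forms $P_lQP_l$ and the numbers $k(Q)$.
\item The single matrix $\sum_{i:\alpha_i>2^J}\alpha_i^{-2}e_ie_i^\top$, which has $k\ge n$.
\end{itemize}
Every $g\in\cK$ has $\|P_lg\|\le2^l$ for $0\le l\le J$, so $\cQ''$ is tolerant. Its members have $k\ge1$, and $\sum_{Q\in\cQ''}e^{-k(Q)}\le C(J+1)^2$.

Fix $\theta$. We have $\|P_0\theta\|_\cQ\le\|\theta\|_{\cQ''}$ and $\|P_\infty\theta\|_\cK\le\|\theta\|_{\cQ''}$. For $1\le l\le J$, let $v_l$ be the minimizer in Lemma \ref{lem:ball} for $P_l\theta$. Since $\|v_l\|_\cK\le2\|v_l\|/2^l$,
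\[
\|P_l\theta-v_l\|_\cQ+\|v_l\|_\cK\le C\sqrt{J+1}\,\|\theta\|_{\cQ''}.
\]
For $v=P_\infty\theta+\sum_lv_l$, the triangle inequality gives $\|\theta-v\|_\cQ+\|v\|_\cK\le C(J+1)^{3/2}\|\theta\|_{\cQ''}$. By \eqref{rescale}, the family $\cQ'=\cQ''/\{C\log(en)\}$ has the required properties.
\end{proof}

\section{Proofs of Proposition \ref{prop:test}, Theorem \ref{thm:main} and Corollary \ref{cor:prior}}

\begin{proof}[Proof of Proposition \ref{prop:test}]
Let $\mu=X\beta+g$. The Hanson--Wright inequality \citep{RV13} states that, for independent centered variables with sub-Gaussian norms at most $b$,
\[
\Pr\big\{|\varepsilon^\top Q\varepsilon-\E\,\varepsilon^\top Q\varepsilon|>Cb^2(\sqrt x\,\|Q\|_\F+x\|Q\|_\op)\big\}\le2e^{-x}.
\]
Also $\Pr(|\mu^\top Q\varepsilon|>Cb\sqrt x\,\|Q\mu\|)\le2e^{-x}$. Take $x=k(Q)$, and note that $k(Q)\|Q\mu\|^2\le\mu^\top Q\mu$. A union bound over $\cQ$ shows that, with probability at least $1-1/(2n)$,
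\[
\tfrac12\|\mu\|_\cQ^2-C_0b^2\le T_\cQ\le\tfrac32\|\mu\|_\cQ^2+C_0b^2 .
\]
Under the null, $\|\mu\|_\cQ\le1$. In general, $\|\mu\|_\cQ\ge\|X\beta\|_\cQ-1$. This proves (i).

For (ii), replace $\varepsilon_i$ by $\varepsilon_i\mathbb I(|\varepsilon_i|\le n^{2/q})$. The data change with probability at most $M/n$. The new errors have means at most $M/n$ in absolute value, and variances within $(M+M^2)/n$ of one. After centering, their sub-Gaussian norms are at most $Cn^{2/q}$. Since $\|Q\|_\op\le1$, the changes in $\|\E Y\|_\cQ$ and in the centering terms are bounded by a constant depending on $M$. They are absorbed by taking $C_M$ large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $0\in\cK$, we have $\rho_0\le\rho_*$. If $\omega>0$, choose a family in \eqref{omega} with value at least $\omega/2$. Proposition \ref{prop:test}(i) then gives the upper bound.

For the lower bound, let $\rho>\rho_0$. Theorem \ref{thm:structure} applies to $A=\{\rho X\beta+g:\beta\in\cB,\ g\in\cK\}$. It gives a finite admissible $\cQ$ whose seminorm is at least $\eta=c_\delta n^{-\delta/2}$ on $A$, and we may assume $\eta\le1$. Let $\beta\in\cB$ and $v\in\R^n$. Either $\|v\|_\cK\ge1$, or $\rho X\beta-v\in A$. In both cases
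\[
\|\rho X\beta-v\|_\cQ+\|v\|_\cK\ge\eta .
\]
Proposition \ref{prop:ridge} now gives $\rho\,\omega\ge\eta/\{C\log^2(en)\}\ge c_\delta n^{-\delta}$. Let $\rho$ decrease to $\rho_0$. The same inequality shows that $\rho_0=\infty$ when $\omega=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prior}]
For any admissible and tolerant $\cQ$, a union bound shows that some $\beta\in\cB$ has $\rho\|X\beta\|_\cQ\le1$. Thus $\omega\le1/\rho$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Proof of Proposition \ref{prop:holder}}

Constants in this proof may depend on $r$. Let $p$ be large, and let $h\asymp p^{2r-1/3}$ be a multiple of $m+2$. Put $n=ph$ and $Z_i=i/n$, so that $p^{1/12}\asymp n^{1/(24r+8)}$. Fix a nonzero smooth function $\psi_0$ with compact support in $(0,1)$, and set
\[
\psi(z)=\sum_{l=0}^{m+1}(-1)^l\binom{m+1}l\psi_0\{(m+2)z-l\}.
\]
Let the column $X_j$ be the vector $(\psi(pZ_i-j+1))_{i\le n}$ divided by its norm, which is of order $\sqrt h$. The columns have disjoint supports, so they are orthonormal. Each is orthogonal to the polynomials of degree at most $m$ evaluated at the $Z_i$, because a difference of order $m+1$ annihilates these polynomials.

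Taylor's formula now gives $|\ip{X_j}g|\le C\sqrt h\,p^{-r}\le Cp^{-1/6}$ for every $g\in\cK$. Conversely, the functions $\sum_j\gamma_jp^{-r}\psi(pz-j+1)$ belong to $\mathcal H_r$ when $\max_j|\gamma_j|$ is below a small constant. Hence $X\gamma\in\cK$ whenever $\max_j|\gamma_j|\le c_1p^{-1/6}$. Let $\cB$ consist of the vectors in $\{0,\pm1\}^p$ with between $p^{5/6}/2$ and $2p^{5/6}$ nonzero entries.

For $\beta\in\cB(C_1p^{-1/6})$ with $C_1$ large, and any $g\in\cK$, the mean of $X^\top Y$ has squared norm at least $C_1^2\sqrt p/8$. By Chebyshev's inequality, the chi-square test based on $\|X^\top Y\|^2$ then has oracle risk below $1/2$. Thus $\rho_0\le C_1p^{-1/6}$.

For the lower bound we match moments, as in \citet{LNS99}. Let $c\le\min(c_1,1)$ be small, and put $\tau=cp^{-1/6}$ and $\rho=cp^{-1/12}$. Under the null, take $g=X\gamma$ with independent symmetric $\gamma_j=\pm\tau$. Under the alternative, take $g=0$ and independent symmetric $\beta_j$, equal to $\pm\rho$ with probability $p^{-1/6}$ and to zero otherwise. Then $\beta\in\cB(\rho)$ with probability tending to one.

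In both mixtures, $X^\top Y$ is sufficient and has independent coordinates. Let $L_0$ and $L_1$ be the densities of one coordinate with respect to $N(0,1)$. The two priors have the same second moment and no odd moments. For $l\ge2$, their moments of order $2l$ differ by at most $p^{-1/6}\rho^{2l}$. The Hermite expansion therefore gives
\[
\E_{N(0,1)}(L_1-L_0)^2\le\sum_{l\ge2}\frac{p^{-1/3}\rho^{4l}}{(2l)!}\le\frac{c^8}p .
\]
Since $L_0(y)=e^{-\tau^2/2}\cosh(\tau y)\ge1/2$, the chi-square divergence between the two mixtures is at most $\exp(2c^8)-1$. For small $c$ and large $p$, this implies $R_*(\rho)>1/2$. Hence $\rho_*\ge cp^{-1/12}$. \qed

\end{document}
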